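# Kernel Two-Sample Tests of Exact Level Without Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel two-sample tests are calibrated either by permutation, which is valid but expensive, or by a Gaussian limit, which is cheap but justified only asymptotically. We show that the uncorrected Gaussian threshold is valid at every sample size and for every distribution, under two conditions. The effective rank of the statistic must exceed a constant depending on the level, and the ratio of the sample sizes must stay below $2+\sqrt3$. The result applies to every positive semidefinite quadratic statistic. This includes the linear-time mean embedding test, the quadratic-time MMD test, and Pearson's test on arbitrarily sparse two-row tables. The ratio $2+\sqrt3$ is sharp. For other ratios, a quantity computed from the diagonal of the Gram matrix determines whether the threshold is conservative or liberal. The proof rests on a dimension-free expansion of the permutation distribution, with an error of optimal order.

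## 1 Introduction

A two-sample test needs a threshold as well as a statistic. The Maximum Mean Discrepancy (MMD) [10] is usually calibrated by permutation, which multiplies its cost by the number of permutations. Chwialkowski, Ramdas, Sejdinovic and Gretton [5] avoid this step. They evaluate analytic embeddings at $J$ random locations, apply Hotelling's normalization, and use a $\chi^2_J$ quantile. Thresholds from a Gaussian limit are also used for the MMD [11], the kernel Fisher discriminant [13] and the cross-MMD [17]. Their guarantees are asymptotic, and [5] checks the Type I error by simulation.

Existing finite-sample guarantees enlarge the threshold. For paired data, Eaton and Efron [6] compared the moments of Hotelling's statistic with those of $\chi^2_J$. Pinelis [16] then bounded its tail by $2e^3/9\approx4.46$ times the $\chi^2_J$ tail. When $J=1$ the best factor is about $3.18$ [1]. For a spectrally truncated MMD, Lacroix et al. [14] derive non-asymptotic thresholds that exceed the $\chi^2$ quantile. A separate line of work gives the optimal rate $O(1/n)$ in the central limit theorem for quadratic forms of i.i.d. sums [2, 9]. Those bounds have constants depending on the covariance, and they do not determine the sign of the error.

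In Section 2 we determine that sign. For any positive semidefinite quadratic statistic of large effective rank, we compare the exact permutation distribution with its Gaussian counterpart. An explicit quantity $D$ decides which has the heavier tail at the usual significance levels. The comparison holds with factor one, and assumes nothing about the distribution of the data or the relation between sample size and dimension. To our knowledge it is the first inequality of this kind for permutation distributions.

In Section 3 we obtain tests of level $\alpha$ that use no resampling. One of them runs in linear time and constant memory, and is almost surely consistent against every alternative. Section 4 gives examples showing that the bound on the sample ratio and the order of our error term cannot be improved.

The constants in our theorems are not computed. In particular, we do not certify the values $J\le10$ used in the experiments of [5].

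## 2 Permutation distributions and their Gaussian counterparts

We observe $n$ points from $P$ and $m$ points from $Q$. Put $N=n+m$, $p=n/N$ and $q=1-p$. List the pooled sample in random order as $Z_1,\dots,Z_N$, and define standardized labels
$$\xi_j=\sqrt{q/p}\ \text{ if $Z_j$ is from the first sample},\qquad \xi_j=-\sqrt{p/q}\ \text{ otherwise}.$$
If $P=Q$, then $\xi$ is independent of the pooled sample and uniform over its $\binom Nn$ possible values. In this section $\xi$ has that distribution. Note that
$$\sum_j\xi_j=0,\qquad \xi_j^2=1+\gamma\xi_j,\qquad \gamma=\frac{q-p}{\sqrt{pq}},\qquad \gamma^2=\frac nm+\frac mn-2. \tag{1}$$

**Quadratic statistics.** We study $S=\xi^\top A\xi$, where $A\neq0$ is positive semidefinite and $A\mathbf 1=0$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. If $K$ is a Gram matrix and $A=\Pi K\Pi/N$, then $S$ is $nm/N$ times the squared MMD between the two empirical measures. If $A$ is the projection onto a set of centered features, then $S$ is Hotelling's statistic with the covariance of the pooled sample. Regularized Fisher discriminant statistics have the same form.

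The Gaussian counterpart of $S$ is $S_G=g^\top Ag$ with $g\sim N(0,I)$. It is a weighted sum of $\chi^2_1$ variables. We write $r_\alpha$ for its $1-\alpha$ quantile.

**Definition 1.** Rescale $A$ to have operator norm one, and let $h_j=A_{jj}$. Put
$$\mu=\operatorname{tr}A,\qquad J=\operatorname{tr}A^2,\qquad H=\sum_jh_j^2,\qquad h=H/J.$$
We call $J$ the *effective rank* and $h\in(0,1]$ the *leverage*. The *variance deficit* is
$$D=2H-\gamma^2\sum_j\Big(h_j-\frac\mu N\Big)^2=(2-\gamma^2)H+\gamma^2\frac{\mu^2}N. \tag{2}$$

For a projection, $J$ is the rank. The variance of $S_G$ is $2J$, and the variance of $S$ is approximately $2J-D$. Variance formulas of this type are classical [3, 12]. Our main result turns this comparison of variances into an inequality for rejection probabilities. All proofs are in the Appendix.

**Theorem 1.** *For every $\delta\in(0,1/2)$ there are constants $C,c>0$ with the following property. Let $N$ and $A$ be arbitrary, let $\delta\le p\le1-\delta$, and let $C/\sqrt J\le\alpha\le1/2-\delta$.*

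1. *If $D\ge\delta H$, then $\mathbb P(S\ge r_\alpha)\le(1-ch)\,\alpha$.*
2. *If $D\le-\delta H$, then $\mathbb P(S>r_\alpha)\ge(1+ch)\,\alpha$.*

By (1) and (2), the first case covers every matrix $A$ when the sample sizes are not too different:
$$\max\Big(\frac nm,\frac mn\Big)\le\kappa<2+\sqrt3\quad\Longrightarrow\quad D\ge\Big(4-\kappa-\frac1\kappa\Big)H,\qquad 4-\kappa-\frac1\kappa>0. \tag{3}$$
If $A$ has constant diagonal, then $D=2H$ for every ratio.

**An expansion of the permutation distribution.** The margin in Theorem 1 is of order $h$. With a fixed set of features, $h$ typically decays like $1/N$. A Berry–Esseen error of order $N^{-1/2}$ or $J^{-1/2}$ would therefore hide it. We need an error that is a small multiple of $h$, however small $h$ is. Write $\bar\Phi$ for the standard normal tail.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are $C,h_0>0$ such that, if $\delta\le p\le1-\delta$, $J\ge C$ and $h\le h_0$, then*
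$$\sup_x\left|\mathbb P(S>\mu+x)-\mathbb P(S_G>\mu+x)-\bar\Phi\Big(\frac x{\sqrt{2J-D}}\Big)+\bar\Phi\Big(\frac x{\sqrt{2J}}\Big)\right|\le C\frac h{\sqrt J}.$$

The distribution of $S$ can have atoms of size $h/\sqrt J$. For this reason the proof involves counting lattice points, as in [2, 9]. We use the averaging inequality of Götze and Margulis [4] on which [9] relies. The new step is a reduction, with no dependence on the dimension, from an arbitrary Gram matrix to a random matrix of fixed size.

## 3 Hypothesis Tests Based on Gaussian Thresholds

The matrix $A$ may be any function of the pooled sample and of independent randomness. Bandwidths, locations and features may thus be chosen from all the data, provided the labels are not used. Throughout this section $\alpha\le1/4$.

**Test 1 (Gaussian threshold).** Compute $A$ and its effective rank $J$. If $J\ge C/\alpha^2$, reject the null hypothesis when $S>r_\alpha$. Otherwise use a permutation threshold.

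**Proposition 1.** *Let $\kappa<2+\sqrt3$. There is $C=C(\kappa)$ such that Test 1 has level $\alpha$ for every $P=Q$ and all $n,m$ with $1/\kappa\le n/m\le\kappa$.*

For the MMD, this makes a threshold from the Gram spectrum, as proposed in [11], valid in finite samples whenever the effective rank is large.

**Differences in analytic features.** Take $J$ features $f=(f_1,\dots,f_J)$, with means $\bar f_X$ and $\bar f_Y$ on the two samples. Let $\Sigma$ be their covariance over the pooled sample, normalized by $N$, and let $\Sigma^+$ be its pseudoinverse. Put
$$S=\frac{nm}N(\bar f_X-\bar f_Y)^\top\Sigma^+(\bar f_X-\bar f_Y). \tag{4}$$
The choice $f_j=k(\cdot,T_j)$ gives an unpaired mean embedding test. Windowed sines and cosines give an unpaired smooth characteristic function test. Indicators of $J$ out of $J+1$ categories give Pearson's statistic.

**Test 2 (Mean embedding).** Reject the null hypothesis when (4) exceeds the $1-\alpha$ quantile of $\chi^2_J$.

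**Proposition 2.** *Let $\kappa<2+\sqrt3$. There is $C=C(\kappa)$ such that, if $J\ge C/\alpha^2$, Test 2 has level $\alpha$ for all features, every $P=Q$, and all $n,m$ with $1/\kappa\le n/m\le\kappa$.*

The number of features here does not grow with the sample size, and $\Sigma$ may be singular. For Pearson's test, no lower bound on the expected cell counts is required.

With features fixed in advance, Test 2 runs in linear time and constant memory. For bounded features, $S$ is at least a constant times $(nm/N)|\bar f_X-\bar f_Y|^2$. With a Gaussian kernel and locations drawn from a density, the test is therefore almost surely consistent against every alternative, by [5, Theorem 2].

**Paired tests.** The statistic $S_n$ of [5] is built from paired differences and their uncentered covariance. Under the null, and given the unordered pairs, it is distributed as $\varepsilon^\top A\varepsilon$. Here $A$ is a projection and $\varepsilon$ is a vector of independent signs. The wild bootstrap for the MMD leads to the same form with a general $A$.

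**Proposition 3.** *There is an absolute constant $C$ such that every positive semidefinite $A$ of effective rank at least $C/\alpha^2$ satisfies $\mathbb P(\varepsilon^\top A\varepsilon>r_\alpha)\le\alpha$. In particular, both tests of [5] have level $\alpha$ at every sample size once $J\ge C/\alpha^2$.*

In this range, Proposition 3 replaces the factor $4.46$ of [16] by one.

## 4 Examples

**Example 1: unbalanced samples.** The ratio $2+\sqrt3$ is sharp, even for i.i.d. data and for the unconditional Type I error.

**Proposition 4.** *Fix a rational $\kappa>2+\sqrt3$ and $\alpha\in(0,1/2)$. For every sufficiently large $J$, there are sample sizes with $m/n=\kappa$ and a distribution $P=Q$ on $J+1$ points for which Pearson's test has Type I error greater than $\alpha$. The same holds for Test 2 with a Gaussian kernel and locations drawn from a density.*

**Example 2: equal columns.** Take Pearson's statistic with $n=m$ and $J+1$ categories, each containing $b$ pooled observations. Then $h=J/N$ is of order $1/b$, and $S$ is a multiple of $1/b$. For large $J$ and $b$, Theorem 2 places $S$ within $O(\sqrt J)$ of $\mu$ with probability at least $1/2$. Some atom thus has mass at least of order $h/\sqrt J$. No continuous approximation can improve the error in Theorem 2.

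**Example 3: one feature.** Some condition on the rank is necessary. With one feature and four paired differences of equal magnitude, the statistic of [5] equals $4$ with probability $1/8$. The $5\%$ threshold of $\chi^2_1$ is $3.84$.

## Appendix A: Proofs

Throughout, $\|A\|=1$ and $\delta\le p\le1-\delta$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $\delta$ unless stated otherwise. We assume that $J$ exceeds such a constant. We call $A$ *diffuse* if $h\le h_0$, where $h_0\le1/4$ is a small constant. Put
$$\eta=h/\sqrt J,\qquad\tau=\sqrt J\,|t|,\qquad\tau_0=\eta^{-1/3},\qquad\Delta=1/\sqrt{pq},\qquad a_j=(A^2)_{jj}.$$
The two values of a label differ by $\Delta$. Since $0\preceq A\preceq I$,
$$h_j^2\le a_j\le h_j\le1,\qquad H\le J\le\mu\le N,\qquad\mu^2\le NH.$$
Consequently
$$1/N\le H/J^2\le\eta,\qquad\mu/N\le h. \tag{5}$$
Choose vectors $v_j$ with $v_j\cdot v_l=A_{jl}$. Then $\sum_jv_jv_j^\top\preceq I$ and $S=|\sum_j\xi_jv_j|^2$. Let $\varphi$ and $\varphi_G$ be the characteristic functions of $S$ and $S_G$.

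### Proof of Theorem 2

First we find two blocks of observations that have small leverage and interact strongly. For a set of indices $\mathcal A$, write $F_{\mathcal A}=\sum_{j\in\mathcal A}v_jv_j^\top$.

**Lemma 1.** *If $A$ is diffuse, there are disjoint sets $\mathcal A,\mathcal B$, each of size at least $N/3$, on which $h_j\le8h$ and for which $J/8\le\operatorname{tr}(F_{\mathcal A}F_{\mathcal B})\le J$.*

*Proof.* Let $\mathcal G=\{j:h_j\le8h\}$. Its complement has at most $H/(8h)^2=J^2/(64H)\le N/64$ elements. Also $\sum_{j\notin\mathcal G}a_j\le H/(8h)=J/8$. Hence
$$\sum_{j\ne l\in\mathcal G}A_{jl}^2\ge J-J/4-H\ge J/2.$$
Split $\mathcal G$ at random into two halves. Each pair is separated with probability at least $1/2$. So for some split, $\operatorname{tr}(F_{\mathcal A}F_{\mathcal B})=\sum_{\mathcal A\times\mathcal B}A_{jl}^2\ge J/8$. The upper bound holds because $\sum_{j,l}A_{jl}^2=J$. ∎

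Next, we bound bilinear phases. For a finitely supported measure $\nu_j$, put
$$\psi_j(x)=\int(1-\cos v\cdot x)\,\nu_j(dv),\qquad F_j=\int vv^\top\nu_j(dv).$$

**Lemma 2.** *Fix $K\ge1$, and let constants depend on $K$. Suppose that $\nu_1,\nu_2$ are supported on $\{|v|^2\le Kh\}$, that $F_1,F_2\preceq KI$, and that $J/K\le\operatorname{tr}(F_1F_2)\le KJ$. For large $J$ there are a number $L\asymp1/\eta$ and a function $\Theta$ with*
$$\Theta(\tau)\lesssim(1+\tau)^{-50}\quad(\tau\le\sqrt L),\qquad\int_{\sqrt L}^L\Theta(\tau)\frac{d\tau}\tau\lesssim\eta,$$
*such that $\mathbb Ee^{-\psi_2(tZ)}\le\Theta(\tau)^2$ for every random vector $Z$ satisfying $|\mathbb Ee^{ix\cdot Z}|\le Ke^{-\psi_1(x)}$ for all $x$.*

*Proof.* Let $d=200$, $\rho=C_0h/\sqrt J$ and $L=1/(d\rho)$, with $C_0$ chosen below. For large $J$ we have $L\ge1$.

*Step 1: a well-conditioned matrix.* Let $U_1,U_2$ be independent random matrices, each with $d$ independent columns. The columns of $U_j$ have the compound Poisson law with characteristic function $e^{-\rho\psi_j}$. Put $M=U_1^\top U_2/(\rho\sqrt J)$.

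Fix a $d\times d$ matrix $T$. We replace the columns of $U_1$, and then those of $U_2$, by centered Gaussian vectors with the same covariance. We have $|1-\cos y-y^2/2|\le y^4$. If $|v|^2\le Kh$ and $b$ is a column of $U_2$, then
$$\mathbb E(v\cdot b)^4\lesssim\rho(\rho h+h^2)\,v^\top F_2v.$$
The analogous bound holds for the Gaussian columns that replace $U_1$. Each replacement therefore changes $\mathbb Ee^{i\operatorname{tr}(T^\top M)}$ by
$$O_T\Big(\frac{\rho^2(\rho h+h^2)J}{\rho^4J^2}\Big)=O_T(1/C_0).$$
Let $t_l$ be the singular values of $T$, and $s_j\le K$ those of $F_1^{1/2}F_2^{1/2}$. After both replacements the expectation equals
$$\prod_{j,l}(1+s_j^2t_l^2/J)^{-1/2}=\exp\Big(-\|T\|_F^2\frac{\operatorname{tr}(F_1F_2)}{2J}\Big)+O_T(1/J).$$
Thus, as $C_0,J\to\infty$, every subsequential limit of $M$ has i.i.d. centered normal entries with variance in $[1/K,K]$. We can therefore fix $C_0$ and $C$ so that the event $\mathcal E=\{\|M\|+\|M^{-1}\|\le C\}$ has probability at least $1/2$ for all large $J$.

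*Step 2: reduction to $M$.* For $y\in\mathbb R^d$ let $\chi(y)=\exp(-L\sum_l(1-\cos y_l))$. This is the characteristic function of a random vector $\mathbf m\in\mathbb Z^d$. For a $d\times d$ matrix $T$, put $\vartheta(T)=\mathbb E\chi(T\mathbf m)\in(0,1]$. The inequality $\rho\psi_j\ge1-e^{-\rho\psi_j}$ gives
$$e^{-\psi_j(x)}\le\exp\mathbb E_{U_j}\log\chi(U_j^\top x). \tag{6}$$
We use Hölder's inequality in the form $\mathbb E_Z\exp\mathbb E_U\log f\le\exp\mathbb E_U\log\mathbb E_Zf$. By (6),
$$\mathbb Ee^{-\psi_2(tZ)}\le\exp\mathbb E_{U_2}\log\mathbb E_Z\chi(tU_2^\top Z).$$
Moreover,
$$\mathbb E_Z\chi(tU_2^\top Z)=\mathbb E_{\mathbf m}\mathbb E_Ze^{itZ\cdot U_2\mathbf m}\le K\,\mathbb E_{\mathbf m}e^{-\psi_1(tU_2\mathbf m)}.$$
A second use of (6) and Hölder's inequality yields
$$\mathbb Ee^{-\psi_2(tZ)}\le K\exp\mathbb E\log\vartheta(2\pi sM),\qquad s=\frac\tau{2\pi dL}.$$
Since $\log\vartheta\le0$ and $\mathbb P(\mathcal E)\ge1/2$, Jensen's inequality shows that we may take
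$$\Theta(\tau)=\sqrt K\,\mathbb E\big[\vartheta(2\pi sM)^{1/4}\mid\mathcal E\big].$$

*Step 3: lattice points.* Fix $M$ in $\mathcal E$ and put $R=\sqrt L$. Let $\mathrm{SL}_2(\mathbb R)$ act on $\mathbb R^d\times\mathbb R^d$ blockwise. Write $\mathsf d_a=\operatorname{diag}(a,1/a)$ and $\mathsf u_s=\left(\begin{smallmatrix}1&s\\0&1\end{smallmatrix}\right)$, and let $\mathsf k_\theta$ be rotation by $\theta$.

For a lattice $\Lambda\subset\mathbb R^{2d}$, let $\operatorname{ht}(\Lambda)\ge1$ be the largest reciprocal covolume of a sublattice of any rank. By Minkowski's second theorem, $\operatorname{ht}(\Lambda)\asymp\prod_j\max(1,1/\lambda_j)$, where $\lambda_j$ are the successive minima. The same theorem gives $\sum_{v\in\Lambda}e^{-c|v|}\lesssim\operatorname{ht}(\Lambda)$.

The Götze–Margulis inequality ([4]; [9, Lemma 8.2]) states that if $\beta d>2$, then for every lattice $\Lambda$ and every $G\in\mathrm{SL}_2(\mathbb R)$,
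$$\int_0^{2\pi}\operatorname{ht}(G\mathsf k_\theta\Lambda)^\beta\,d\theta\le C_{\beta,d}\,\|G\|^{\beta d-2}\operatorname{ht}(\Lambda)^\beta.$$
For $x\in[0,1]$ we can write $\mathsf u_{-x}=\mathsf b\,\mathsf k_\theta$, with $\mathsf b$ lower triangular and bounded, and $|\theta|=\arctan x$. For $a\ge1$ the matrix $\mathsf d_a\mathsf b\,\mathsf d_a^{-1}$ is also bounded. Taking $\beta=1/4$ gives
$$\int_0^1\operatorname{ht}(\mathsf d_a\mathsf u_{-x}\Lambda)^{1/4}dx\lesssim a^{48}\operatorname{ht}(\Lambda)^{1/4},\qquad a\ge1. \tag{7}$$

Shifting the contour of Fourier inversion by $1/R$ gives $\mathbb P(\mathbf m=z)\lesssim R^{-d}e^{-|z|/R}$. Also $\chi(2\pi y)\lesssim\sum_{z'\in\mathbb Z^d}e^{-R|z'+y|}$. With $\Lambda=\mathbb Z^d\times M\mathbb Z^d$, we conclude that
$$\vartheta(2\pi sM)\lesssim R^{-d}\operatorname{ht}(\mathsf d_R\mathsf u_s\Lambda). \tag{8}$$

For $0<s\le1$, the lattice $\Lambda_s=\mathsf d_{1/s}\mathsf u_s\Lambda$ consists of the vectors $(z'/s+Mz,\ sMz)$. If $z'=0$ and $z\neq0$, the first component has length at least $c$. If $z'\ne0$, one of the components has length at least $1/2$. Hence $\operatorname{ht}(\Lambda_s)\lesssim1$.

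Suppose $s\le1/R$. Then $\mathsf d_R\mathsf u_s\Lambda=\mathsf d_{Rs}\Lambda_s$, and $\mathsf d_{Rs}$ multiplies each covolume by at least $(Rs)^d$. So (8) gives $\vartheta\lesssim(Ls)^{-d}\asymp\tau^{-d}$. This proves the pointwise bound on $\Theta$. It also shows that the range $\tau\ge\sqrt L$, $s\le1/R$ contributes $O(L^{-25})$ to the integral.

Now let $1\le j\le R$ be an integer, and write $s\in[\frac1{j+1},\frac1j]$ as $s=1/j-x/j^2$. Then $\mathsf d_R\mathsf u_s\Lambda=\mathsf d_{R/j}\mathsf u_{-x}\Lambda_{1/j}$. By (7) and (8),
$$\int_{1/R}^1\vartheta(2\pi sM)^{1/4}\frac{ds}s\lesssim\sum_{j\le R}\frac1j\,R^{-50}\Big(\frac Rj\Big)^{48}\lesssim\frac1L.$$
This completes the proof. ∎

We use Lemma 2 twice, with a common $K=K(\delta)$. Since $\eta$ is small, $\tau_0\le\sqrt L$. The first application controls the permutation distribution at high frequencies.

**Lemma 3.** *If $A$ is diffuse, then $\int_{\tau_0}^L|\varphi(\tau/\sqrt J)|\,d\tau/\tau\lesssim\eta$.*

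*Proof.* Let $\mathcal I$ be a uniform subset of $\{1,\dots,b\}$ of size $p'b$, where $\delta/2\le p'\le1-\delta/2$. We claim that
$$\Big|\mathbb Ee^{i\sum_{j\in\mathcal I}y_j}\Big|\lesssim\exp\Big(-\frac cb\sum_{j,l}(1-\cos(y_j-y_l))\Big). \tag{9}$$
As in [7], represent $\mathcal I$ by independent Bernoulli variables conditioned on their sum. Fourier inversion bounds the left side by
$$C\sqrt b\int_{-\pi}^\pi\exp\Big(-c\sum_j(1-\cos(y_j+\theta))\Big)d\theta.$$
Put $\sigma=|\sum_je^{iy_j}|$. After a shift of $\theta$, the sum in the exponent equals $b-\sigma\cos\theta$, which is at least $(b-\sigma)/2+b(1-\cos\theta)/4$. Integrate in $\theta$, and use
$$b-\sigma\ge\frac{b^2-\sigma^2}{2b}=\frac1{2b}\sum_{j,l}(1-\cos(y_j-y_l)).$$
This proves (9).

Condition on the labels outside $\mathcal A\cup\mathcal B$ and on the label counts in $\mathcal A$ and in $\mathcal B$. By Hoeffding's inequality, both proportions lie in $[\delta/2,1-\delta/2]$ except with probability $O(e^{-cN})$. Since $L\lesssim N$, the exception contributes $O(1/N)$ to the integral.

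The sums $X_{\mathcal A}=\sum_{\mathcal A}\xi_jv_j$ and $X_{\mathcal B}=\sum_{\mathcal B}\xi_jv_j$ are conditionally independent. We symmetrize as in [8]. Let $Z=X_{\mathcal A}-X'_{\mathcal A}$, where $X'_{\mathcal A}$ is an independent copy. By Cauchy–Schwarz, the squared modulus of the conditional characteristic function is at most
$$\mathbb E_Z\big|\mathbb E_{X_{\mathcal B}}e^{2itZ\cdot X_{\mathcal B}}\big|.$$

Let $\nu_1$ put mass $c/N$ at $\Delta(v_j-v_l)$ for each $j,l\in\mathcal A$. Let $\nu_2$ put mass $c/N$ at $2\Delta(v_j-v_l)$ for each $j,l\in\mathcal B$. By (9), the last display is $\lesssim\mathbb Ee^{-\psi_2(tZ)}$, and $|\mathbb Ee^{ix\cdot Z}|\lesssim e^{-\psi_1(x)}$.

Up to a factor of order one, $F_1$ equals $F_{\mathcal A}$ minus a rank-one matrix of norm at most one. The same holds for $F_2$ and $F_{\mathcal B}$. These corrections change $\operatorname{tr}(F_{\mathcal A}F_{\mathcal B})$ by $O(1)$. So Lemma 2 applies and bounds the integral by $C(\tau_0^{-50}+\eta)\lesssim\eta$. ∎

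At lower frequencies we replace the labels by Gaussian variables. Put
$$B=A-\operatorname{diag}(h_j),\qquad e=\mathbf 1/\sqrt N,\qquad s_*=\pi\sqrt{Npq}.$$
Note that $\|B\|\le1$. Let $\zeta$ have the law of a single label.

We call a random vector $x\in\mathbb R^N$ a *hybrid* if its coordinates are independent, at most two of them are constants, and each of the others is either standard normal or has a mixture of the laws of $\zeta$ and $-\zeta$. Let $Y$ be one plus the sum of the absolute values of the constants. By hypercontractivity [15], all fixed $L^r$ norms with $r\ge2$ are comparable for multilinear polynomials of degree at most two in the random coordinates.

**Lemma 4.** *Let $x$ be a hybrid, $|b|^2\lesssim J$, $V=b\cdot x+x^\top Bx$ and $\Psi=tV+s\,e\cdot x$. Let $w$ be a polynomial in $x$ of degree at most $8$. For $|s|\le s_*$,*
$$|\mathbb Ewe^{i\Psi}|\lesssim Y^{32}\|w\|_4(1+\tau)^{32}(1+|s|)^{-16}. \tag{10}$$
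*If $A$ is diffuse and $\tau\le\tau_0$, then also*
$$|\mathbb Ewe^{i\Psi}|\lesssim\|w\|_4(1+\tau)^{-50}. \tag{11}$$

*Proof.* Each random coordinate can be written as $x_j=y_j+\iota_j\varepsilon_j\Delta/2$. Here $\iota_j\in\{0,1\}$ has $\mathbb P(\iota_j=1)=p_0$ for a constant $p_0>0$, and $\varepsilon_j$ is a uniform sign independent of $(y_j,\iota_j)$. For $\pm\zeta$ this is immediate. For a normal variable, use a component of its law that is uniform on $[-\Delta,\Delta]$.

Given a set $\mathcal F$ of random coordinates, form $x'$ by flipping each $\varepsilon_j$, $j\in\mathcal F$, independently with probability $1/4$. Condition on $(y,\iota)$, and expand a bounded function $f$ in Walsh characters of $\varepsilon$. Then
$$\mathbb E_{\varepsilon,\varepsilon'}f(x)\overline{f(x')}=\sum_{\mathcal I}2^{-|\mathcal I\cap\mathcal F|}|\hat f(\mathcal I)|^2.$$
A polynomial $w$ of degree $r$ involves only characters with $|\mathcal I|\le r$. Cauchy–Schwarz therefore gives
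$$|\mathbb Ewf|^2\le2^r\|w\|_2^2\ \mathbb Ef(x)\overline{f(x')}. \tag{12}$$

To prove (11), delete the constant coordinates from $\mathcal A$ and $\mathcal B$. This changes $\operatorname{tr}(F_{\mathcal A}F_{\mathcal B})$ by $O(1)$. Take $\mathcal F=\mathcal A$ and $Z=\sum_{\mathcal A}(x_j-x'_j)v_j$. The only term of $\Psi(x)-\Psi(x')$ that involves $\mathcal B$ is $2tZ\cdot\sum_{\mathcal B}x_lv_l$. The characteristic functions of $x_l$ and of $x_j-x'_j$ at $u$ have modulus at most $\exp(-\frac{p_0}4(1-\cos\Delta u))$. Average over the coordinates in $\mathcal B$ first. Then apply Lemma 2, with masses $p_0/4$ at the points $\Delta v_j$ for $j\in\mathcal A$ and $2\Delta v_l$ for $l\in\mathcal B$. With (12), this gives (11).

To prove (10), we may assume $|s|\ge1$. Let $\mathcal F$ consist of the $\lfloor N/(2|s|)\rfloor$ random coordinates with the smallest values of $a_j+b_j^2$. Then $\sum_{\mathcal F}(a_j+b_j^2)\lesssim J/|s|$.

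Write $V=V_0+V_1$, where $V_0$ is $V$ with the coordinates in $\mathcal F$ set to zero. For each fixed $r$, we have $\|tV_1\|_r\lesssim Y\tau|s|^{-1/2}$. Replacing $e^{itV_1}$ by its Taylor polynomial of degree $31$ thus costs $O(\|w\|_2Y^{32}\tau^{32}|s|^{-16})$.

Multiply $w$ by this Taylor polynomial and apply (12) with $f=e^{itV_0+is\,e\cdot x}$. The new weight has $L^2$ norm $\lesssim\|w\|_4Y^{31}(1+\tau)^{31}$. Since $\Delta|s|/\sqrt N\le\pi$,
$$\mathbb Ef(x)\overline{f(x')}=\Big(1-\frac{p_0}4\Big(1-\cos\frac{\Delta s}{\sqrt N}\Big)\Big)^{|\mathcal F|}\le e^{-c|s|}.$$
This proves (10). ∎

We can now make the replacement. Put $\ell_j=\gamma(h_j-\mu/N)$, so that $\ell\cdot e=0$ and $D=2H-|\ell|^2$. By (1),
$$S=\mu+V(\xi),\qquad V(x)=\ell\cdot x+x^\top Bx.$$
Let $\varphi_*$ be the characteristic function of $\mu+V(\Pi g)$.

**Lemma 5.** *For all $t$, we have $|\varphi(t)-\varphi_*(t)|\lesssim\eta\tau(1+\tau)^{38}$. If $A$ is diffuse and $\tau\le\tau_0$, then $|\varphi(t)-\varphi_*(t)|\lesssim\eta\min(\tau,\tau^{-3})$.*

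*Proof.* For $\lambda,\lambda'\in[-1,1]$, let $x$ have i.i.d. coordinates with law $\frac{1+\lambda}2\mathcal L(\zeta)+\frac{1-\lambda}2\mathcal L(-\zeta)$. Define
$$\Psi=t(\lambda'\ell\cdot x+x^\top Bx)+s\,e\cdot x,\qquad G(\lambda,\lambda')=\int_{-s_*}^{s_*}\mathbb Ee^{i\Psi}\,ds.$$
When $\lambda=1$, the integral over $s$ selects the event $e\cdot x=0$. By Stirling's formula,
$$G(1,1)=c_N\,e^{-it\mu}\varphi(t),\qquad c_N=\sqrt{2\pi}+O(1/N). \tag{13}$$
The substitution $(x,s)\mapsto(-x,-s)$ shows that $G(\lambda,\lambda')=G(-\lambda,-\lambda')$. Hence $\partial_\lambda G(0,0)=0$, and
$$|G(1,1)-G(0,1)|\le\sup|\partial_\lambda^2G|+\sup|\partial_\lambda\partial_{\lambda'}G|.$$
This removes the first-order effect of the skewness of the labels.

The signed measure $\mathcal L(\zeta)-\mathcal L(-\zeta)$ annihilates polynomials of degree two. By Taylor's formula, it acts on a function as the integral of the third derivative against a bounded kernel of bounded support. Similarly, the difference between the law at $\lambda=0$ and the normal law acts through the fourth derivative, with a kernel that has Gaussian tails. Each quantity below is therefore a sum of integrals of terms $\mathbb Ewe^{i\Psi}$ over hybrids. All powers of $Y$ are integrable against the kernels, and we omit them.

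Put
$$\omega=1+\tau+|s|,\qquad\beta_j=\frac{1+\tau}{\sqrt J}\Big(\sqrt{a_j}+\frac\mu N\Big)+\frac{|s|}{\sqrt N}.$$
We have $\partial_j^2\Psi=0$, $\partial_j\partial_l\Psi=2tB_{jl}$, and $\|\partial_j\Psi\|_r\lesssim\beta_j$ for each fixed $r$. From (5) and $\sum_ja_j^2\le H$,
$$\sum_j\beta_j^2\lesssim\omega^2,\qquad\sum_j\beta_j^4\lesssim\omega^4H/J^2,\qquad\sum_j\beta_j^3\lesssim\omega^3\sqrt H/J.$$
The third bound follows from the first two by Cauchy–Schwarz. Also
$$\sum_{j,l}|B_{jl}|^3\le\sum_{j,l}\sqrt{h_jh_l}\,A_{jl}^2\le\sum_jh_ja_j\le H.$$
We now bound the sum of the norms $\|w\|_4$ in each of three comparisons.

* The derivative $\partial_\lambda^2G$ involves $\partial_j^3\partial_l^3e^{i\Psi}$ for $j\ne l$. The weights are combinations of $(\partial_j\Psi\,\partial_l\Psi)^{3-r}(tB_{jl})^r$ with $0\le r\le3$. By Young's inequality, the sum is $\lesssim(\sum_j\beta_j^3)^2+|t|^3H\lesssim\eta\omega^6$.
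* The derivative $\partial_\lambda\partial_{\lambda'}G$ involves $\partial_j^3(t\,\ell\cdot x\,e^{i\Psi})$. Since $|\ell|\lesssim\sqrt H$, the sum is $\lesssim|t|\,|\ell|\big(\sum_j\beta_j^3+(\sum_j\beta_j^4)^{1/2}\big)\lesssim\eta\omega^4$.
* Replacing the coordinates in $G(0,1)$ one at a time by normal variables involves $\partial_j^4e^{i\Psi}$. The sum is $\lesssim\sum_j\beta_j^4\lesssim\eta\omega^4$.

Let $G_*$ be the integral defining $G$ with $x=g$ and $\lambda'=1$. Applying (10) and integrating over $s$ gives $|G(1,1)-G_*|\lesssim\eta(1+\tau)^{38}$. In the diffuse case with $\tau\le\tau_0$, the geometric mean of (10) and (11) supplies the factor $(1+\tau)^{-9}(1+|s|)^{-8}$. It gives $|G(1,1)-G_*|\lesssim\eta(1+\tau)^{-3}$, and also $|G_*|\lesssim(1+\tau)^{-9}$.

If the integral defining $G_*$ is extended to all of $\mathbb R$, it conditions on $e\cdot g=0$ and equals $\sqrt{2\pi}\,e^{-it\mu}\varphi_*(t)$. Its integrand is
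$$\det(I-2itB)^{-1/2}\exp\Big(-\tfrac12y^\top(I-2itB)^{-1}y\Big),\qquad y=t\ell+se. \tag{14}$$
The exponential has modulus at most $\exp(-s^2/(2+8t^2))$. The range $|s|>s_*$ therefore contributes
$$O\big((1+|t|)^3N^{-1}\,|\det(I-2itB)|^{-1/2}\big).$$
The determinant factor is at most one. In the diffuse case with $\tau\le\tau_0$, it is $\lesssim(1+\tau)^{-50}$ by (11). With (13) and $1/N\le\eta$, this proves both claims for $\tau\ge1$.

For $\tau\le1$, note that $\varphi(0)=\varphi_*(0)$. It suffices to show that the derivative of $e^{-it\mu}(\varphi-\varphi_*)$ in $\tau$ is $O(\eta)$. Differentiating $\mathbb Ewe^{i\Psi}$ replaces $w$ by
$$J^{-1/2}\big(\partial_tw+iw(\lambda'\ell\cdot x+x^\top Bx)\big).$$
This has degree at most $8$. It obeys the same bounds as $w$, with $(1+\tau)/\sqrt J$ in place of $|t|$, because the added factor has $L^r$ norm $O(\sqrt J)$. Finally, the derivative of (14) in $\tau$ is $O((1+s^2)e^{-s^2/10})$, since $\operatorname{tr}B=0$. The preceding argument thus applies to the derivative. ∎

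It remains to compare two explicit Gaussian expressions.

**Lemma 6.** *For all real $t$, with continuous branches of the logarithm,*
$$\log\varphi_G(t)=it\mu-t^2J+O(\tau^3/\sqrt J),\qquad\log\frac{\varphi_*(t)}{\varphi_G(t)}=\frac{t^2D}2+O\big(\eta(\tau+\tau^3)\big).$$

*Proof.* The first formula follows by expanding $\log\varphi_G=-\frac12\operatorname{tr}\log(I-2itA)$ and using $\operatorname{tr}A^3\le J$.

For the second, put $E=\Pi\operatorname{diag}(h_j)\Pi$, $A_\lambda=A-\lambda E$ and $R_\lambda=(I-2itA_\lambda)^{-1}$. Since $\Pi B\Pi=A_1$,
$$\log\varphi_*=it\mu-\tfrac12\operatorname{tr}\log(I-2itA_1)-\tfrac12t^2\ell^\top R_1\ell.$$
The last term is $-t^2|\ell|^2/2+O(|t|^3H)$. Next,
$$-\frac12\frac d{d\lambda}\operatorname{tr}\log(I-2itA_\lambda)=-it\operatorname{tr}E+2t^2\operatorname{tr}(A_\lambda E)+4it^3\operatorname{tr}(A_\lambda^2R_\lambda E).$$
We have $0\preceq E\preceq I$, and the eigenvalues of $R_\lambda$ have modulus at most one. Hence
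$$|\operatorname{tr}(A_\lambda^2R_\lambda E)|\le\operatorname{tr}(A_\lambda^2E)\le2\operatorname{tr}(A^2E)+2\operatorname{tr}E^3\le4H.$$
Moreover $\operatorname{tr}E=\mu-\mu/N$, $\operatorname{tr}(AE)=H$ and $\operatorname{tr}E^2=H+O(H/N)$. Integrating over $\lambda\in[0,1]$ gives
$$\log(\varphi_*/\varphi_G)=it\mu/N+t^2(H-|\ell|^2/2)+O(t^2H/N+|t|^3H).$$
Now apply (5). ∎

*Proof of Theorem 2.* Let $\nu$ be the signed measure $\mathcal L(S_G)+N(\mu,2J-D)-N(\mu,2J)$. Its Fourier transform is
$$\hat\nu=\varphi_G+e^{it\mu-t^2J}(e^{t^2D/2}-1).$$
The eigenvalues of $A$ lie in $[0,1]$, so $|\varphi_G|\le(1+4t^2)^{-J/4}$. This is $\lesssim(1+\tau)^{-50}$ for all $t$, and at most $e^{-\tau^2/2}$ for $|t|\le1/2$. Also $t^2|D|\lesssim h\tau^2$. For small $h_0$, it follows that $|\hat\nu|\lesssim(1+\tau)^{-50}$ and that $\nu$ has a density bounded by $C/\sqrt J$.

For $\tau\le\tau_0$ we have $\eta\tau^3\le1$, and Lemma 6 gives
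$$\varphi_*-\hat\nu=(\varphi_G-e^{it\mu-t^2J})(e^{t^2D/2}-1)+O\big(\eta(\tau+\tau^3)\,|\varphi_G|\,e^{t^2|D|/2}\big).$$
If $|t|\le1/2$, then $|\varphi_G-e^{it\mu-t^2J}|\lesssim\tau^3J^{-1/2}e^{-\tau^2/2}$. For small $h_0$, the right side is then $O(\eta(\tau+\tau^5)e^{-\tau^2/4})$. If $|t|>1/2$, then $h\tau^2\le2\eta\tau^3\le2$, and the right side is $O(\eta\tau^{-47})$. Combining this with Lemma 5,
$$|\varphi-\hat\nu|\lesssim\eta\min(\tau,\tau^{-3}),\qquad\tau\le\tau_0.$$

Esseen's smoothing inequality, with cutoff $|t|\le L/\sqrt J$, now gives
$$\sup_r\big|\mathbb P(S\le r)-\nu((-\infty,r])\big|\lesssim\frac1L+\int_0^{\tau_0}|\varphi-\hat\nu|\frac{d\tau}\tau+\int_{\tau_0}^L(|\varphi|+|\hat\nu|)\frac{d\tau}\tau.$$
The first two terms are $O(\eta)$. The last is $O(\eta)$ by Lemma 3. ∎

### Proof of Theorem 1

Write $r_\alpha=\mu+z\sqrt{2J}$ and $w=D/(2J)\le1$. The Berry–Esseen theorem for $S_G$ gives $|\alpha-\bar\Phi(z)|\lesssim J^{-1/2}$. If $C$ is large, it follows that $\bar\Phi(z)\asymp\alpha$ and $z\ge c$.

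The normal hazard rate is bounded below on $[0,\infty)$. Therefore
$$|\bar\Phi(z')-\bar\Phi(z)|\gtrsim\alpha\min(1,|z'-z|),\qquad z'\ge0. \tag{15}$$
In both cases of the theorem, $|w|\ge\delta h/2$.

Suppose first that $A$ is diffuse. By Theorem 2 and the continuity of the approximation, both $\mathbb P(S>r_\alpha)$ and $\mathbb P(S\ge r_\alpha)$ equal
$$\alpha+\bar\Phi\big(z/\sqrt{1-w}\big)-\bar\Phi(z)+O(h/\sqrt J).$$
The difference of normal tails has the sign of $-D$. By (15), its magnitude is at least $ch\alpha$. This is at least twice the error when $\alpha\ge C/\sqrt J$ and $C$ is large.

Suppose now that $h>h_0$. Since $\eta\le J^{-1/2}$ and $2J-D\ge0$, Lemmas 5 and 6 give
$$|\varphi(t)-e^{it\mu-t^2J(1-w)}|\lesssim J^{-1/2}\tau(1+\tau)^{38}$$
for all $t$. Apply this to smooth step functions that rise from $0$ to $1$ over an interval of length $\theta\sqrt{2J}$, where $0<\theta<z$. We obtain
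$$\bar\Phi\Big(\frac{z+\theta}{\sqrt{1-w}}\Big)-\frac{C_\theta}{\sqrt J}\le\mathbb P(S>r_\alpha)\le\mathbb P(S\ge r_\alpha)\le\bar\Phi\Big(\frac{z-\theta}{\sqrt{1-w}}\Big)+\frac{C_\theta}{\sqrt J}.$$
If $w=1$, the normal tails are read as zero.

Here $|w|\ge\delta h_0/2$ and $z\ge c$. We can thus choose $\theta=\theta(\delta)$ so that $(z-\theta)/\sqrt{1-w}\ge z+c'$ in the first case of the theorem, and $(z+\theta)/\sqrt{1-w}\le z-c'$ in the second. By (15), the margin is at least $c\alpha$. Again this is at least twice the error when $C$ is large. ∎

### Proof of Proposition 1

Condition on the pooled sample and on the randomness used to construct $A$. Under the null, $\xi$ is still uniform. If $J\ge C/\alpha^2$, apply (3) and the first part of Theorem 1. Otherwise, the permutation test has conditional level $\alpha$. ∎

### Proof of Proposition 2

We have $S=\xi^\top A\xi$, where $A$ is a projection of rank at most $J$ with $A\mathbf 1=0$.

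If $N>J$, enlarge $A$ to a projection of rank $J$ that still annihilates $\mathbf 1$, without using the labels. This can only increase $S$, and the Gaussian counterpart becomes $\chi^2_J$. Now argue as for Proposition 1.

If $N\le J$, then $S\le|\xi|^2=N\le J$. For large $J$ this is below the threshold, so the test never rejects. ∎

### Proof of Proposition 3

Let $A$ be $b\times b$. Take $p=1/2$ and $A_N=\Pi(A\oplus0)\Pi$, where $N$ is even and tends to infinity. Since $\Pi\xi=\xi$, the statistic $\xi^\top A_N\xi$ depends only on the first $b$ labels. These converge in law to independent signs.

The nonzero spectrum of $A_N$ converges to that of $A$, and so do the effective rank and the quantile $r_\alpha$. Since $\gamma=0$, we have $D=2H$. Apply Theorem 1 and pass to the limit.

In the tests of [5], $A$ is a projection whose rank is at most the nominal number of degrees of freedom. Add coordinates if necessary, and enlarge $A$ to a projection of exactly that rank. ∎

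### Proof of Proposition 4

Here $\gamma^2>2$. Give mass $J/N$ to each of $J$ points, and the remaining mass to one further point. Let $N$ be large relative to $J$.

With probability at least $1-2Je^{-cJ}$, each of the first $J$ points occurs between $J/2$ and $2J$ times in the pooled sample. On this event, Pearson's matrix is a projection of rank $J$. Its diagonal entry at an observation from a category of size $b$ is $1/b-1/N$. Hence $H\asymp1$ and $h\asymp1/J$, while $\mu^2/N=J^2/N$ is arbitrarily small.

By (2), $D\le-\delta H$ for some $\delta>0$ depending only on $\kappa$ and $\alpha$. The second part of Theorem 1 shows that the Type I error is at least
$$\alpha\,(1+c/J)\,(1-2Je^{-cJ}),$$
which exceeds $\alpha$ for large $J$.

Finally, call the support points $x_0,\dots,x_J$, and let $k$ be a Gaussian kernel. The functions $k(x_l,\cdot)-k(x_0,\cdot)$, $1\le l\le J$, are analytic and linearly independent. The determinant of their values at $T_1,\dots,T_J$ is therefore a nonzero analytic function of the locations, and is almost surely nonzero. The features and the constant function then span all functions on the support, so (4) equals Pearson's statistic. ∎
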